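# The Effect of Mini-Batch Noise on the Generalization Error of Multi-Epoch Adam

Claude

*Autonomous unpublished manuscript*

**Abstract.** When Adam makes many passes over a training set, a larger $\beta_2$ is observed to help at small batch sizes $b$ and to hurt at large ones. We prove such a reversal for the generalization error itself. Its cause is that mini-batch Adam implicitly trims the largest per-sample gradients, even as the learning rate tends to zero. For estimating a mean from $N$ samples of variance $\sigma^2$, the worst-case long-run error at confidence $1-\delta$ has order

$$\sigma\sqrt{\frac{1-\beta_2}{b}}+\frac{\sigma}{\sqrt{N\delta}}\,\beta_2^{N/b},$$

where the upper bound loses an arbitrarily small fraction of the last exponent. The law holds for every $\beta_1\le\beta_2$ and places the reversal at $b_*=2N\log(1/\beta_2)/\log(1/\delta)$. At a constant fraction of $b_*$, unmodified Adam attains the minimax rate $\sigma\sqrt{\log(1/\delta)/N}$, while exact minimization of the training loss gives $\sigma/\sqrt{N\delta}$. The law extends to infinite variance, and the upper bound extends to smooth strongly convex problems.

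## 1 Introduction

Adam [14] divides an average of past gradients by the root of an average of their squares. The lengths of the two averages are set by $(\beta_1,\beta_2)$, and their noise by the batch size $b$. Empirical sweeps find that the best $\beta_2$ decreases as $b$ grows [17, 25].

Cattaneo and Shigida [3] observe this reversal in the validation loss of multi-epoch training. To explain it, they expand Adam's first-order correction in the learning rate to second order in the noise, and read the result through a sharpness proxy. Their predictions are directional and give no bound on test error. This leaves two questions. Does mini-batch noise provably make Adam generalize better than the minimizer of its training loss? If so, which $(\beta_1,\beta_2,b)$ are best?

We answer both for convex problems under a moment assumption. A large gradient enters Adam's denominator together with its numerator, so its influence is capped. Adam therefore discounts roughly the largest $(1-\beta_2)/b$ fraction of per-sample gradients. Discounting too many creates bias. Discounting too few lets an atypical example, revisited in every epoch, determine the solution.

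The paper proves the following.

1. In Section 3.2, we show that Adam's mean update follows the gradient of a trimmed training loss. This holds for every smooth model and every data set, with no expansion in the noise.
2. In Section 3.3, we give matching upper and lower bounds on Adam's long-run error for mean estimation, in every dimension and under any moment of order $p\in(1,2]$.
3. We deduce the reversal in $\beta_2$, with the exact constant in its threshold. The choice $\beta_2=\delta^{2b/N}$ is minimax optimal up to a constant, for all $p$ at once.
4. We extend the upper bound to strongly convex problems and to convergent runs on nonconvex problems.

### 1.1 Related Work

**Tuning and sharpness.** Marek et al. [17] propose holding the half-life of $\beta_2$ fixed in tokens. Our optimal choice has this form. Besides [3], the dependence of Adam's sharpness bias on its hyperparameters is studied near manifolds of minimizers in [15, 27].

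**The bias of Adam's limit.** Adam with fixed betas can miss the minimizer [23, 28]. Dereich and Jentzen [6] identify the vector field that it follows, and we use the reshuffled version of that field. For quadratics with bounded data, [5] bounds the displacement by $O((1-\beta_2)/b)$. Kar [12] shows that adaptive methods underestimate rare tokens. These works treat the displacement as an optimization error. On a finite sample we find that it can be a statistically optimal correction.

**Adam under heavy tails.** The analogy between Adam and coordinatewise clipping appears in [26]. Convergence with fresh stochastic gradients is studied in [10, 21], and convergence for the training loss of a fixed data set in [20]. Kim [13] shows that a remembered outlier suppresses later updates, an effect that also determines our threshold. To our knowledge, no earlier result gives an optimal bound on Adam's population error when one heavy-tailed sample is reused indefinitely.

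**Robust estimation.** Optimal deviation rates are attained by purpose-built estimators [2, 7, 16], which can also be inserted into gradient descent [9]. The closest in spirit is due to Minsker and Ndaoud [19], who weight block means by inverse block standard deviations. Our concentration step uses a logarithmic statistic in the manner of Catoni [2]. What is new here is that Adam attains these rates unmodified, and that we locate the hyperparameters at which it stops doing so.

## 2 Framework

**Losses and sampling.** The training set $Z_1,\dots,Z_N$ is i.i.d., with $N=nb$. The losses $\ell_i=\ell(\cdot,Z_i)$ on $\mathbb R^d$ have $K$-Lipschitz gradients. The training loss and the population risk are

$$\mathcal L=\frac1N\sum_i\ell_i,\qquad \mathcal R(\theta)=\mathbb E[\ell(\theta,Z)-\ell(0,Z)].$$

Each epoch draws an independent uniform permutation and cuts it into $n$ batches. Step $t$ uses the batch $B_t$ and the loss $\mathcal L_t=b^{-1}\sum_{i\in B_t}\ell_i$.

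*Mean estimation* is the case $\ell(\theta,z)=\frac12\|\theta-z\|^2$. Its excess risk is $\frac12\|\theta-\mathbb EZ\|^2$.

**Gradient noise.** Fix $p\in(1,2]$, $q=1-1/p$ and $\delta\in(0,1/8]$. The moment condition at a point $\theta$ is

$$\mathbb E\|\nabla\ell(\theta,Z)-\nabla\mathcal R(\theta)\|^p\le\sigma^p.\tag{M}$$

**The memory window.** We assume $0\le\beta_1\le\beta_2$ and $1/2\le\beta_2<1$, and put

$$\omega=1-\beta_2,\qquad \gamma=\sqrt{\beta_2},\qquad W=b/\omega,\qquad \Lambda=N/W=n\omega .$$

Thus the second moment remembers about $W$ samples, and an epoch contains $\Lambda$ such windows. We will use

$$\omega\le\log(1/\beta_2)\le\omega\log4,\qquad\text{so}\qquad 4^{-\Lambda}\le\beta_2^n\le e^{-\Lambda}.\tag{1}$$

For $y\in\mathbb R^N$, write $\bar y$ and $\operatorname{var}(y)$ for the empirical mean and variance. Unless stated otherwise, the positive constants $c\le1\le C$ depend only on a slack parameter $\zeta\in(0,1)$.

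### 2.1 Warm-up: SGD with Momentum

The momentum update is linear in past gradients. At a frozen $\theta$, its mean is a multiple of $\nabla\mathcal L(\theta)$, whatever the momentum and batch size. In mean estimation its only zero is the sample mean.

Consider the law

$$\mathbb P(Z=M)=\mathbb P(Z=-M)=\delta/N,\qquad Z=0\text{ otherwise},\qquad M=\sigma\Big(\frac N{2\delta}\Big)^{1/p}.\tag{2}$$

It satisfies (M). With probability at least $2\delta(1-2\delta)>\delta$, exactly one sample is nonzero. The sample mean then has error $M/N\ge\frac12\sigma N^{-q}\delta^{-1/p}$.

By contrast, the minimax error over all estimators has order $\sigma(\log(1/\delta)/N)^q$ for $\delta>2e^{-N/4}$ (see [7]). Every optimizer that converges to the training minimizer therefore pays a power of $1/\delta$ where a logarithm would suffice.

### 2.2 Summary

Our analysis of Adam has three steps.

1. **Averaging:** reduce the long-run dynamics to the mean update at a frozen parameter.
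2. **Trimming:** determine the sign of this update on an arbitrary data set.
3. **Generalization:** compare the trimmed gradient of a random sample with the population gradient.

## 3 Implicit Trimming in Adam

**Definition 3.1 (Adam).** Let $\mu_k=(1-\beta_1)\beta_1^k$, $\nu_k=(1-\beta_2)\beta_2^k$ and $\epsilon>0$. From an arbitrary $\theta_0$, set

$$\theta_{t+1,j}=\theta_{t,j}-\eta_t\frac{(1-\beta_1^{t+1})^{-1}\sum_{k=0}^t\mu_k\,\partial_j\mathcal L_{t-k}(\theta_{t-k})}{\sqrt{(1-\beta_2^{t+1})^{-1}\sum_{k=0}^t\nu_k\,|\partial_j\mathcal L_{t-k}(\theta_{t-k})|^2+\epsilon}} .$$

The learning rate is $\eta_t=\eta(1+\lfloor t/n\rfloor)^{-\chi}$, with any $\eta>0$ and $\chi\in(0,1]$.

### 3.1 Step 1: Averaging over the Shuffles

Extend the independent epochs to negative times. For $x\in\mathbb R^N$, define

$$g_t=\frac1b\sum_{i\in B_t}x_i,\qquad m_t=\sum_{k\ge0}\mu_kg_{t-k},\qquad v_t=\epsilon+\sum_{k\ge0}\nu_kg_{t-k}^2,\qquad h_t=v_t^{-1/2}.$$

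Write $\langle X_t\rangle=n^{-1}\sum_{t=0}^{n-1}\mathbb EX_t$, with expectation over the shuffles. All these processes are $n$-periodic in law, so this average is invariant under time shifts. The mean update is

$$f(x)=\langle m_th_t\rangle,\qquad F_j(\theta)=f\big(\partial_j\ell_1(\theta),\dots,\partial_j\ell_N(\theta)\big).$$

**Lemma 3.2 (Averaging).** For each data set, $F$ is bounded and Lipschitz, and the following hold almost surely.

(a) If $\theta_t$ converges, its limit is a zero of $F$.

(b) Let $V$ be Lipschitz. Suppose that along $\dot\theta=-F(\theta)$ it decreases at a rate bounded away from zero whenever $V>V_0$. Then $\limsup_tV(\theta_t)\le V_0$.

This is the standard ODE method [1]. The proof is in Appendix A.

### 3.2 Step 2: The Mean Update Trims the Sample

**Theorem 3.3 (Implicit trimming).** For each $\zeta\in(0,1)$ there are constants $a\in(0,1)$, $c$ and $C$ with the following property. Let $x=y+o\in\mathbb R^N$ and $\tau>0$ satisfy

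- (i) $\operatorname{var}(y)+b\epsilon\le\tau^2/W$;
- (ii) $o$ has at most $a\Lambda$ nonzero entries;
- (iii) $\sum_i\log_+(|o_i|/\tau)\le7\Lambda$;
- (iv) $\max_i|o_i|\le\tau\beta_2^{-(1-\zeta)n}$.

Put $\Delta=C\tau/W$. If $|\bar y|\ge\Delta$, then

$$\operatorname{sign}(\bar y)\,f(x)\ge c\,\frac{|\bar y|}{|\bar y|+\Delta/\sqrt\omega}.$$

The proof is in Appendix B. To read the statement, let $o$ consist of the gradients of a few examples. Then $\bar y$ is a partial derivative of the training loss with those examples deleted. Adam follows its sign even when the deleted gradients are exponentially large in $\Lambda$ and dominate $\bar x$.

Conditions (iii) and (iv) come from the memory. An outlier inflates the denominator for about $2\omega^{-1}\log(|o_i|/\tau)$ steps. Condition (iii) bounds the total of these durations. Condition (iv) keeps each one below two epochs, which is the longest possible gap between visits to an example.

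### 3.3 Step 3: Generalization

From now on we assume $db\epsilon\le c_0\sigma^2$, where $c_0\le1$ is a small absolute constant. Define

$$\mathcal E_\zeta=\sigma\Big(\frac{1-\beta_2}{b}\Big)^{q}+\frac{\sigma}{N^{q}\,\delta^{1/p}}\,\beta_2^{(1-\zeta)N/b}.$$

For mean estimation, let $\operatorname{Err}_\delta$ be the smallest $r$ such that

$$\mathbb P\Big(\limsup_t\|\theta_t-\mathbb EZ\|>r\Big)\le\delta$$

for every law on $\mathbb R^d$ satisfying (M).

**Theorem 3.4 (Generalization error of Adam).** For every $\zeta\in(0,1)$,

$$c\,\mathcal E_0\le\operatorname{Err}_\delta\le C\,\mathcal E_\zeta .$$

Here $c$ is absolute and $C$ depends only on $\zeta$.

The two bounds are proved in Appendices C and D. Neither depends on $\beta_1$, the dimension or the learning rate.

**How to set $\beta_2$ given the batch size.** Define

$$b_*(\beta_2)=\frac{pN\log(1/\beta_2)}{\log(1/\delta)}.$$

**Corollary 3.5 (Threshold and optimal tuning).**

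(a) If $b\le(1-\zeta)b_*$, then $c\,\sigma W^{-q}\le\operatorname{Err}_\delta\le C\sigma W^{-q}$.

(b) If $p$ is fixed, $\delta\to0$ and $b/b_*\to\lambda\in(0,\infty)$, then

$$\operatorname{Err}_\delta=\sigma N^{-q}\,\delta^{-(1-1/\lambda)_+/p+o(1)}.$$

(c) If $\beta_2=\delta^{2b/N}\ge1/2$, then $\operatorname{Err}_\delta\le C\sigma(\log(1/\delta)/N)^q$ with $C$ absolute.

*Proof.* We have $\beta_2^n=\delta^{b_*/(pb)}$. By (1), $\Lambda$ lies between $\frac14$ and $1$ times $(b_*/b)\log(1/\delta)$. Insert these into

$$\mathcal E_\zeta=\sigma N^{-q}\big(\Lambda^q+\delta^{-1/p}\beta_2^{(1-\zeta)n}\big).$$

In (a), $\Lambda\ge1/2$ and the second summand is at most $1$. For (b), let $\delta\to0$ and then $\zeta\to0$. Part (c) follows from (a) with $\zeta=1/2$. ∎

Now compare two values $\beta_2<\beta_2'$.

- If $b\le(1-\zeta)b_*(\beta_2')$, the larger value divides the error by $((1-\beta_2)/(1-\beta_2'))^q$, up to constants.
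- If $b/b_*(\beta_2')\to\lambda\in(1,\infty)$ as $\delta\to0$, the larger value multiplies the error by a positive power of $1/\delta$.

Both directions can also occur on one fixed data set.

**Example 3.6.** Take scalar data with $sN\ge1$ ones, where $s\le1/2$, one corrupted value $M\ge8N$, and zeros elsewhere. The target is $s$. For small enough $\epsilon$ and suitable absolute constants, almost surely:

| Window $W=b/(1-\beta_2)$ | Long-run behavior | What is trimmed |
|---|---|---|
| $W\le c\min\{1/s,\ N/\log(M/s)\}$ | $\limsup\lvert\theta_t\rvert\le s/4$ | signal and corruption |
| $C/s\le W\le cN/\log(M/s)$ | $\limsup\lvert\theta_t-s\rvert\le s/4$ | corruption only |
| $W\ge N$ | $\liminf\theta_t\ge2$ | too little |

**Beyond the mean.** The next result covers, for example, smooth convex losses with a ridge penalty, and least squares with bounded covariates and heavy-tailed responses.

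**Theorem 3.7 (Strongly convex problems).** Let (M) hold at a minimizer $\theta^*$ of $\mathcal R$. Suppose that $\mathcal L$ is $\alpha$-strongly convex with probability at least $1-\delta'$. Put $\kappa=K/\alpha$ and

$$D=\min\big\{\sqrt d\,(1-\beta_2)^{-1/4},\ (10\kappa)^{(d-1)/2}\big\}.$$

With probability at least $1-\delta-\delta'$:

(a) if $W\ge CD^2\kappa^2$, then $\limsup_t\|\theta_t-\theta^*\|\le CD\,\mathcal E_\zeta/\alpha$;

(b) if $W\ge C\kappa^2$ and $\theta_t$ converges, then $\|\lim_t\theta_t-\theta^*\|\le C\,\mathcal E_\zeta/\alpha$.

The excess risk is at most $\frac K2\|\theta-\theta^*\|^2$. For fixed $d$ and $\kappa$, part (a) with the tuning of Corollary 3.5(c) has the optimal dependence on $N$ and $\delta$.

**Theorem 3.8 (Nonconvex problems).** Let (M) hold throughout a closed ball of radius $R$, and suppose that

$$\Lambda\ge2\log(1/\delta)+2d\log(1+2RKW^q/\sigma).$$

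With probability at least $1-\delta$, if Adam converges to a point $\theta_\infty$ of the ball, then $\|\nabla\mathcal R(\theta_\infty)\|\le C\sigma W^{-q}$, with $C$ absolute.

**Takeaway.** The second moment should remember about a $1/\log(1/\delta)$ fraction of the training set. When the batch size changes from $b$ to $b'$, this means replacing $\beta_2$ by $\beta_2^{b'/b}$.

These are long-run results with large constants, and they do not bound the number of epochs needed. The gain over the training minimizer concerns high confidence or corrupted data. We do not know whether $D$ can be removed from Theorem 3.7(a), or how much of the reversal in the language-model experiments of [3] is due to trimming.

## A Proof of Lemma 3.2

In this appendix, constants may depend on the data and the hyperparameters. Since $\beta_1\le\gamma^2$,

$$\sum_k\mu_k\gamma^{-k}=\frac{1-\beta_1}{1-\beta_1/\gamma}\le1+\gamma\le2.\tag{3}$$

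Hence $\sum_k\mu_k^2/\nu_k\le4/\omega$, and $g\mapsto\sum_k\mu_kg_k$ is a bounded functional for the norm $\|g\|_\nu^2=\sum_k\nu_kg_k^2$. The map $g\mapsto g/\sqrt{\|g\|_\nu^2+\epsilon}$ is bounded and Lipschitz in this norm. So the update is a bounded Lipschitz function of the gradient history. It follows that $F$ is bounded and Lipschitz, and that $\|\theta_t\|=O(t)$.

Let $U_l$ be the average normalized update in epoch $l$, so that $\theta_{(l+1)n}=\theta_{ln}-n\eta_{ln}U_l$. Let $\mathcal F_l$ be generated by the shuffles up to epoch $l$. Measure physical time by the sum of the learning rates.

Fix $T>0$ and a large $l_0$, and put $J=\lceil\log^2l_0\rceil$. The epochs within physical time $T$ after $l_0$ satisfy $l\le C_Tl_0$. For such $l$, modify $U_l$ in three ways: evaluate gradients of lag less than $Jn$ at $\theta_{(l-J)n}$, delete older gradients, and drop the bias corrections. The change is

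$$O\big(Jl_0^{-\chi}+l_0\gamma^{Jn}\big)=o(1).$$

The point $\theta_{(l-J)n}$ is $\mathcal F_{l-J-1}$-measurable, and the remaining batches are independent of $\mathcal F_{l-J-1}$. Thus, uniformly,

$$\mathbb E[U_l\mid\mathcal F_{l-J-1}]=F(\theta_{ln})+o(1).$$

The remainders $U_l-\mathbb E[U_l\mid\mathcal F_{l-J-1}]$ are bounded martingale differences along each residue class modulo $J+1$. The squared step sizes in this time window sum to $O(l_0^{-\chi})$. By the maximal Azuma–Hoeffding inequality [8], the probability that some step-weighted partial sum of remainders exceeds $x$ in norm is at most

$$CJ\exp\big(-x^2l_0^\chi/(C_TJ^2)\big).$$

This is summable in $l_0$.

Let $\bar\theta$ interpolate the iterates in physical time, and let $\varphi$ be the flow of $-F$. The Borel–Cantelli lemma and Grönwall's inequality give, almost surely,

$$\sup_{0\le r\le T}\|\bar\theta(s+r)-\varphi_r(\bar\theta(s))\|\to0\qquad(s\to\infty).$$

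A limit of the iterates is therefore fixed by the flow, which proves (a). In (b), if the rate of decrease is $\iota>0$, then uniformly in $r\le1$,

$$V(\bar\theta(s+r))\le\max\{V_0,\ V(\bar\theta(s))-\iota r\}+o(1).$$

Iterating proves (b). ∎

## B Proof of Theorem 3.3

### B.1 Moving the Momentum onto the Weights

Put $w_t=\sum_k\mu_kh_{t+k}$ and $H=\langle h_t\rangle$. Since $v_{t+1}\ge\beta_2v_t$, we have $\gamma h_{t+1}\le h_t$. Shift invariance, (3) and $v_t\ge\omega g_t^2$ give

$$f=\langle g_tw_t\rangle,\qquad\langle w_t\rangle=H,\qquad\gamma w_{t+1}\le w_t\le2h_t,\qquad|g_t|w_t\le2/\sqrt\omega.\tag{4}$$

Also $\omega g_t^2\le v_t-\beta_2v_{t-1}$. By Jensen's inequality, $\langle v_{t-1}/v_t\rangle\ge\exp\langle\log v_{t-1}-\log v_t\rangle=1$. Hence $\langle g_t^2h_t^2\rangle\le1$, and

$$|f|\le2.\tag{5}$$

A family is *negatively associated* (NA) if nondecreasing functions of disjoint subfamilies have nonpositive covariance. By [11], a uniformly permuted list is NA, and the property is preserved by independent unions and by nondecreasing functions of disjoint subfamilies. Thus $(g_t)$ is NA, as is $(-g_t)$.

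For centered NA variables $X_1,\dots,X_J$,

$$\mathbb E\max_{k\le J}\Big|\sum_{i\le k}X_i\Big|^2\le2\sum_i\mathbb EX_i^2.\tag{6}$$

This inequality is known [18, 24], and its proof is short. The maxima $M_i=\max_{k\ge i}(X_i+\dots+X_k)$ satisfy $M_i=X_i+M_{i+1}^+$ and $\mathbb EX_iM_{i+1}^+\le0$. So $\mathbb EM_1^2\le\sum_i\mathbb EX_i^2$. Adding the same bound for $-X$ gives (6).

### B.2 The Mean Update Is a Clipped Mean

Write $[g]_s$ for $g$ clipped to $[-s,s]$.

**Lemma B.1.** For every $x\in\mathbb R^N$ there is $s\ge0$ such that

$$\mathbb P(|g_0|>s)\le16\omega,\qquad sH\le\sqrt{2/\omega},\qquad\big|f-H\,\mathbb E[g_0]_s\big|\le64\sqrt\omega .$$

*Proof.* If $\mathbb P(g_0\ne0)\le16\omega$, take $s=0$ and use (4). Otherwise choose $s>0$ with $\mathbb E\min(1,g_0^2/s^2)=16\omega$. This gives the first claim.

Replacing $x$ by $-x$ if necessary, we may assume that $z_t=\min(1,(g_t^+)^2/s^2)$ has mean at least $8\omega$. Let $Q=\sum_k\beta_2^kz_{t-k}$, so that $v_t\ge\omega s^2Q$. For $z\in[0,1]$ we have $e^{-uz}\le1-z(1-e^{-u})$. Negative association therefore gives, for $\lambda\ge1$,

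$$\mathbb Ee^{-\lambda Q}\le\prod_k\mathbb Ee^{-\lambda\beta_2^kz_0}\le\exp\Big(-8\omega\sum_k\big(1-e^{-\lambda\beta_2^k}\big)\Big)\le\lambda^{-2}.$$

In the last step, at least $\log\lambda/(2\omega)$ indices satisfy $\lambda\beta_2^k\ge1$, and each contributes at least $1/2$. Thus $\mathbb EQ^{-1}=\int_0^\infty\mathbb Ee^{-\lambda Q}\,d\lambda\le2$, and

$$\mathbb Eh_t^2\le\frac2{\omega s^2}.$$

This gives the second claim.

For the third, put $\xi_t=[g_t]_s-\mathbb E[g_0]_s$ and $J=\lceil1/\omega\rceil$. Then $\mathbb E\xi_t^2\le16\omega s^2$, and $\gamma^{-2i}\le4$ for $i<J$. By (4), $\gamma^iw_{t+i}$ is nonincreasing in $i$. Abel summation gives

$$\Big|\sum_{i<J}\xi_{t+i}w_{t+i}\Big|\le w_t\max_{k\le J}\Big|\sum_{i<k}\gamma^{-i}\xi_{t+i}\Big| .$$

By Cauchy–Schwarz and (6), the right side has expectation at most

$$\sqrt{\frac8{\omega s^2}\cdot128J\omega s^2}=32\sqrt J.$$

Shift invariance now yields $|\langle\xi_tw_t\rangle|\le32/\sqrt J\le32\sqrt\omega$. Finally, (4) gives

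$$\big\langle|g_t-[g_t]_s|\,w_t\big\rangle\le16\omega\cdot2/\sqrt\omega=32\sqrt\omega.\qquad∎$$

### B.3 The Denominator Forgets the Outliers

Assume (i)–(iv) with $a\le\zeta/4$. Put

$$G=|\bar y|+\frac{\tau}{W\sqrt\omega},$$

and let $g_t^y$ be the batch means of $y$. Their variance is at most $\operatorname{var}(y)/b$, so $\mathbb E(g_t^y)^2+\epsilon\le G^2$.

**Lemma B.2.** There is $\pi_0\in(0,1)$, depending on $\zeta$ but not on $a$, such that $\langle\mathbf 1\{h_t\ge\pi_0/G\}\rangle\ge\pi_0$. In particular, $GH\ge\pi_0^2$.

*Proof.* Call $i$ an outlier if $o_i\ne0$, and let $r$ be the number of outliers. If $r=0$, Markov's inequality proves the claim for any $\pi_0\le1/2$. Otherwise $1\le r\le an\omega$, which implies $n\ge8/\zeta$ and $r\le\zeta n/8$.

For each outlier, let $k_i\ge0$ be the smallest integer with $\gamma^{k_i}|o_i|\le\tau$. Conditions (iv) and (iii), together with (1), give

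$$k_i\le2(1-\zeta)n+1,\qquad\sum_ik_i\le r+14n\le15n.$$

Fix $t$ with $(1-\zeta)n\le t+1\le(1-\zeta/2)n$. There are at least $\zeta n/4$ such times. Let $A_t$ be the event that each outlier $i$ avoids the batches $B_{t-k}$ with $0\le k<k_i$. These batches lie in the current and previous epochs, with at most $(1-\zeta/2)n$ in each.

In either epoch, reveal the positions of the outliers one at a time. An outlier that must avoid $k$ batches fails with conditional probability at most

$$u:=\frac{kb}{N-r}\le\min\{1-\zeta/4,\ 2k/n\}.$$

Since $1-u\ge e^{-u/(1-u)}\ge e^{-8k/(\zeta n)}$, we obtain $\mathbb P(A_t)\ge\pi_1:=e^{-120/\zeta}$.

On $A_t$, the triangle inequality gives $\sqrt{v_t}\le X_t$, where

$$X_t=\Big(\epsilon+\sum_k\nu_k(g^y_{t-k})^2\Big)^{1/2}+\frac{\sqrt\omega}b\sum_{i:\,o_i\ne0}\ \sum_{k\ge k_i}\gamma^k|o_i|\,\mathbf 1\{i\in B_{t-k}\}.$$

Using $1-\gamma\ge\omega/2$, its unconditional mean satisfies

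$$\mathbb EX_t\le G+\frac{\sqrt\omega}{b}\,\frac{r\tau}{n(1-\gamma)}\le G+\frac{2a\tau}{W\sqrt\omega}\le2G.$$

By Markov's inequality, $A_t\cap\{X_t\le4G/\pi_1\}$ has probability at least $\pi_1/2$. Take $\pi_0=\zeta\pi_1/8$. ∎

### B.4 Conclusion

By symmetry, assume $\bar y\ge C\tau/W$. Put $C_1=5+89/\pi_0^2$ and require $C\ge4C_1$. A batch contains an outlier with probability at most $r/n\le a\omega$.

*Case 1: $\sqrt\omega\le1/(4C_1)$.* Take $s$ from Lemma B.1. We have $[g_0]_s=g_0^y$ outside an event of probability at most $17\omega$. By Cauchy–Schwarz,

$$\big|\mathbb E[g_0]_s-\bar y\big|\le17\omega s+\sqrt{17\omega}\,G.$$

Lemmas B.1 and B.2 then give

$$|f-H\bar y|\le\sqrt\omega\,(89+5GH)\le C_1\sqrt\omega\,GH=C_1H\big(\sqrt\omega\,\bar y+\tau/W\big)\le H\bar y/2.$$

Hence $f\ge\pi_0^2\,\bar y/(2G)$.

*Case 2: $\sqrt\omega>1/(4C_1)$.* Now $G\le2\bar y$. By Chebyshev's inequality,

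$$\mathbb P(g_0<\bar y/2)\le a\omega+\frac4{C^2\omega}\le a+\frac{64C_1^2}{C^2}=:u.$$

Choose $a$ small and $C$ large so that $u\le\pi_0^2/(256C_1)$.

By Markov's inequality, $\sum_k\mu_k\mathbf 1\{g_{t-k}<\bar y/2\}\le1/2$ outside an event of probability $2u$. When this holds, $\sum_k\mu_kg_{t-k}^+\ge\bar y/4$. Lemma B.2 and (4) give

$$f=\Big\langle h_t\sum_k\mu_kg^+_{t-k}\Big\rangle-\langle g_t^-w_t\rangle\ge\frac{\pi_0}8(\pi_0-2u)-8C_1u\ge\frac{\pi_0^2}{32}.$$

In both cases $f\ge c\,\bar y/G$. Since $G\le\bar y+\Delta/\sqrt\omega$, the theorem follows. ∎

## C Proofs of the Upper Bounds

### C.1 Trimming a Random Sample

Write $\mathcal E=\mathcal E_\zeta$.

**Proposition C.1.** Let (M) hold at a deterministic point $\theta^\circ$. With probability at least $1-\delta$ over the data, there are a function $\tilde{\mathcal L}$, equal to $\mathcal L$ plus a linear function, and thresholds $\Delta(\theta)\in(0,\infty)^d$ with the following properties. First,

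$$\|\nabla\tilde{\mathcal L}(\theta^\circ)-\nabla\mathcal R(\theta^\circ)\|\le C\mathcal E,\qquad\|\Delta(\theta)\|\le C\Big(\mathcal E+\frac{K\|\theta-\theta^\circ\|}{\sqrt W}\Big).\tag{7}$$

Second, for every $\theta$ and $j$ with $|\partial_j\tilde{\mathcal L}|\ge\Delta_j$,

$$\operatorname{sign}(\partial_j\tilde{\mathcal L})\,F_j\ge c\,\frac{|\partial_j\tilde{\mathcal L}|}{|\partial_j\tilde{\mathcal L}|+\Delta_j/\sqrt\omega}\ge\frac{c\sqrt\omega}2.\tag{8}$$

For mean estimation, $\Delta$ does not depend on $\theta$.

*Proof.* We will apply Theorem 3.3 with slack $\zeta/2$. Let $a$ be the corresponding constant. For a large $A$ depending only on $\zeta$, put

$$\bar\Lambda=\max(\Lambda,1),\qquad\tau=AN\mathcal E/\bar\Lambda,\qquad u=N\sigma^p/\tau^p.$$

If $\Lambda\ge1$, then $\tau\ge A\sigma W^{1/p}$. If $\Lambda<1$, then $\tau\ge A\sigma N^{1/p}/4$ by (1). In all cases,

$$\tau\ge A\sigma(N/\delta)^{1/p}\beta_2^{(1-\zeta)n}/\bar\Lambda.\tag{9}$$

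Consequently,

$$u\le4\bar\Lambda/A,\qquad u\le\delta\,\bar\Lambda^2\,16^{\bar\Lambda}/A\le\delta e^{5\bar\Lambda}/A.\tag{10}$$

Let $\xi_i=\nabla\ell_i(\theta^\circ)-\nabla\mathcal R(\theta^\circ)$. Split it as $\xi_i=\xi_i'+o_i$, where $o_i=\xi_i\mathbf 1\{\|\xi_i\|>\tau\}$.

*Number and size of the outliers.* Define

$$S_i=\frac6a\mathbf 1\{\|\xi_i\|>\tau\}+\log_+\frac{\|\xi_i\|}\tau+\min\Big(1,\frac{\|\xi_i\|^2}{\tau^2}\Big).$$

With $M=e^{1+6/a}$ we have $e^{S_i}-1\le M(\|\xi_i\|/\tau)^p$. For $A\ge4M$, Markov's inequality and (10) give

$$\mathbb P\Big(\sum_iS_i\ge6\bar\Lambda\Big)\le\frac{e^{Mu}-1}{e^{6\bar\Lambda}-1}\le2Mu\,e^{-5\bar\Lambda}\le\frac{2M\delta}A.$$

Outside this event there are fewer than $a\bar\Lambda$ outliers, and none if $\Lambda<1$. Hence

$$\#\{i:o_i\ne0\}\le a\Lambda,\qquad\sum_i\log_+\frac{\|o_i\|}\tau\le6\Lambda,\qquad\sum_i\|\xi_i'\|^2\le6\bar\Lambda\tau^2.\tag{11}$$

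Except with probability $\delta/2$, we also have $\max_i\|\xi_i\|\le\sigma(2N/\delta)^{1/p}$. Choose $A$ so that $2\bar\Lambda^{3/2}\le Ae^{\zeta\Lambda/2}$ for all $\Lambda>0$. Then (9) and (1) give

$$\sqrt\Lambda\,\max_i\|o_i\|\le\tau\beta_2^{-(1-\zeta/2)n}.\tag{12}$$

*The truncated mean.* For independent centered vectors in a Hilbert space, the Pinelis–Sakhanenko inequality [22] states that

$$\mathbb E\cosh\Big\|\sum_iX_i\Big\|\le\prod_i\mathbb E\big(e^{\|X_i\|}-\|X_i\|\big).$$

Take $X_i=(\xi_i'-\mathbb E\xi_i')/(2\tau)$. Then $\|X_i\|\le1$ and $\mathbb E\|X_i\|^2\le u/N$, so the product is at most $e^u$. Therefore

$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge6\bar\Lambda\Big)\le\frac{e^u-1}{\cosh(6\bar\Lambda)-1}\le\frac{3\delta}A.$$

Also $\|\mathbb E\xi_i'\|=\|\mathbb Eo_i\|\le u\tau/N$. Outside the last event,

$$\Big\|\frac1N\sum_i\xi_i'\Big\|\le\frac{13\bar\Lambda\tau}N=13A\mathcal E.$$

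For large $A$, the three exceptional events have total probability at most $\delta$. Off them, the function $\tilde{\mathcal L}(\theta)=\mathcal L(\theta)-N^{-1}\sum_io_i^\top\theta$ satisfies the first bound in (7).

*Dividing $\tau$ among the coordinates.* Put $y_i(\theta)=\nabla\ell_i(\theta)-o_i$, whose average is $\nabla\tilde{\mathcal L}(\theta)$. Define

$$\phi_j=\frac1\Lambda\sum_{i:\,o_i\ne0}\frac{o_{ij}^2}{\|o_i\|^2},\qquad\tau_j(\theta)^2=W\big(\operatorname{var}(y_{\cdot j}(\theta))+b\epsilon\big)+\phi_j\tau^2 .$$

Then $\sum_j\phi_j\le1$. Conditions (i) and (ii) hold in coordinate $j$ with $\tau_j$.

If $\phi_j=0$, conditions (iii) and (iv) are trivial. Otherwise the numbers $z_i=o_{ij}^2/(\phi_j\|o_i\|^2)$ sum to $\Lambda$ over the outliers, and

$$|o_{ij}|/\tau_j\le\sqrt{z_i}\,\|o_i\|/\tau.$$

Now (iii) follows from (11) and $\log_+\sqrt z\le z/2$, and (iv) follows from (12). Theorem 3.3 gives (8) with $\Delta_j=C\tau_j/W$.

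Finally,

$$y_i(\theta)=\nabla\mathcal R(\theta^\circ)+\xi_i'+\nabla\ell_i(\theta)-\nabla\ell_i(\theta^\circ).$$

Using (11), $1/W\le\bar\Lambda/N$ and $db\epsilon/W\le\sigma^2/W\le\mathcal E^2$, we obtain

$$\sum_j\frac{\tau_j^2}{W^2}\le(13A^2+1)\mathcal E^2+\frac{2K^2\|\theta-\theta^\circ\|^2}W.$$

This is the second bound in (7). In mean estimation, $\nabla\ell_i(\theta)-\nabla\ell_i(\theta^\circ)$ does not depend on $i$, so each $\tau_j$ is constant. ∎

### C.2 The Upper Bound in Theorem 3.4

Take $\theta^\circ=\mathbb EZ$. Then $\nabla\tilde{\mathcal L}(\theta)=\theta-\tilde\theta$ for a point with $\|\tilde\theta-\mathbb EZ\|\le C\mathcal E$, and $\|\Delta\|\le C\mathcal E$. By (8), Lemma 3.2(b) applies to $V=|\theta_j-\tilde\theta_j|$ with $V_0=\Delta_j$. Hence $\limsup_t\|\theta_t-\tilde\theta\|\le\|\Delta\|$. ∎

### C.3 Proof of Theorem 3.7

Take $\theta^\circ=\theta^*$, and work on the event where Proposition C.1 holds and $\mathcal L$ is $\alpha$-strongly convex. Then $\tilde{\mathcal L}$ is also $\alpha$-strongly convex, and its minimizer $\tilde\theta$ is within $C\mathcal E/\alpha$ of $\theta^*$. Put

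$$\rho(\theta)=\sqrt{2\alpha\big(\tilde{\mathcal L}(\theta)-\tilde{\mathcal L}(\tilde\theta)\big)}.$$

This function is Lipschitz, and $\alpha\|\theta-\tilde\theta\|\le\rho\le\|\nabla\tilde{\mathcal L}\|\le\sqrt\kappa\,\rho$. For $W\ge\kappa^2$, (7) gives

$$\|\Delta\|\le C_2\big(\mathcal E+\kappa\rho/\sqrt W\big).\tag{13}$$

At a zero of $F$, (8) implies $\rho\le\|\nabla\tilde{\mathcal L}\|\le\|\Delta\|$. So $\rho\le2C_2\mathcal E$ there if $\sqrt W\ge2C_2\kappa$. With Lemma 3.2(a), this proves (b).

For (a), let $M=12/c$, with $c$ from (8), and assume $\sqrt W\ge2MC_2D\kappa$. By (13),

$$\rho\ge2MC_2D\mathcal E\quad\Longrightarrow\quad\rho\ge MD\|\Delta\|.\tag{14}$$

By Lemma 3.2(b), it suffices to find a Lipschitz $V$ with $\rho\le V\le\sqrt2\rho$ that decreases at a uniform rate in the region (14). We treat the two possible values of $D$ separately.

*The case $D=\sqrt d\,\omega^{-1/4}$.* Take $V=\rho$ and write $g=\nabla\tilde{\mathcal L}(\theta)$. Use (8) when $|g_j|\ge\Delta_j$ and (5) otherwise. In both cases,

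$$g_jF_j\ge\frac{c\,g_j^2}{|g_j|+\Delta_j/\sqrt\omega}-3\Delta_j.$$

By (14), $\|g\|_1\ge\rho\ge M\omega^{-1/4}\|\Delta\|_1$. Summing over $j$ and applying Cauchy–Schwarz,

$$g^\top F\ge\frac{c\,\|g\|_1^2}{\|g\|_1+\|\Delta\|_1/\sqrt\omega}-3\|\Delta\|_1\ge\frac c4\,\omega^{1/4}\rho.$$

Thus $\dot\rho=-\alpha\,g^\top F/\rho\le-\alpha c\,\omega^{1/4}/4$.

*The case $D=(10\kappa)^{(d-1)/2}$.* We minimize out the coordinates whose direction of motion is not controlled. For $S\subseteq\{1,\dots,d\}$, let $\theta^S$ minimize $\tilde{\mathcal L}$ over the coordinates in $S$, with the others fixed at those of $\theta$. Put $\rho_S(\theta)=\rho(\theta^S)$. By Danskin's theorem [4], $\nabla\rho_S^2=2\alpha\nabla\tilde{\mathcal L}(\theta^S)$. This gradient vanishes on $S$ and has norm at most $2\alpha\sqrt\kappa\,\rho_S$, so $\rho_S$ is Lipschitz.

Let $\lambda_0=0$ and $\lambda_s=\frac12(10\kappa)^{s-d}$ for $1\le s\le d$. Define

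$$V^2=\max_S\frac{\rho_S^2}{1-\lambda_{|S|}}.$$

Then $\rho\le V\le\sqrt2\rho$. Let $S$ attain the maximum and put $s=|S|$. Since $V>0$, we have $s<d$.

For $j\notin S$, strong convexity in the coordinates $S\cup\{j\}$ and maximality of $S$ give

$$|\partial_j\tilde{\mathcal L}(\theta^S)|^2\ge\rho_S^2-\rho_{S\cup\{j\}}^2\ge(\lambda_{s+1}-\lambda_s)V^2\ge0.9\,\lambda_{s+1}V^2.$$

The vectors $\nabla\tilde{\mathcal L}(\theta^S)$ and $\theta-\theta^S$ are orthogonal. Convexity and $K$-smoothness therefore give

$$\|\nabla\tilde{\mathcal L}(\theta)-\nabla\tilde{\mathcal L}(\theta^S)\|^2\le\kappa(\rho^2-\rho_S^2)\le\kappa\lambda_sV^2\le0.1\,\lambda_{s+1}V^2.$$

So for every $j\notin S$, $\partial_j\tilde{\mathcal L}(\theta)$ has the sign of $\partial_j\tilde{\mathcal L}(\theta^S)$. As $\lambda_{s+1}\ge1/(2D^2)$, both have magnitude at least $V/(3D)\ge\|\Delta\|$. By (8),

$$\frac d{dt}\rho_S^2=-2\alpha\sum_{j\notin S}\partial_j\tilde{\mathcal L}(\theta^S)F_j(\theta)\le-\frac{\alpha c\sqrt\omega}{3D}\,V.$$

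This holds for every maximizing $S$. Hence $V$ decreases at rate at least $\alpha c\sqrt\omega/(6D)$. ∎

### C.4 Proof of Theorem 3.8

Put $r=\sigma W^{-q}$. Choose an $(r/K)$-net of the ball with $J\le(1+2RK/r)^d$ points. Apply Proposition C.1 at each point, with $\zeta=1/2$ and $\delta/J$ in place of $\delta$. The assumption on $\Lambda$ gives $(J/\delta)^{1/p}\beta_2^{n/2}\le1$ and $W\le N$, so $\mathcal E\le2r$.

By Lemma 3.2(a), $F(\theta_\infty)=0$. For the nearest net point, (8) and (7) give $\|\nabla\tilde{\mathcal L}(\theta_\infty)\|\le\|\Delta(\theta_\infty)\|\le Cr$. The first bound in (7) and the Lipschitz continuity of both gradients then give $\|\nabla\mathcal R(\theta_\infty)\|\le Cr$. ∎

## D Proof of the Lower Bound in Theorem 3.4

In mean estimation the coordinates of Adam evolve separately, so we may take $d=1$. We bound $\operatorname{Err}_\delta$ below by a constant multiple of each term of $\mathcal E_0$.

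### D.1 One Outlier Is Never Fully Forgotten

**Lemma D.1.** If all $Z_i\ge0$ and one of them equals $M$, then $\liminf_t\theta_t\ge M\beta_2^n/N$ almost surely.

*Proof.* Freeze $\theta$, take $x_i=\theta-Z_i$, and put $Y_t=\sum_{k\ge0}\gamma^kg_{t-k}$. Then $g_t=Y_t-\gamma Y_{t-1}$, so (4) gives

$$F(\theta)=\big\langle Y_t\,(w_t-\gamma w_{t+1})\big\rangle.$$

The weights $w_t-\gamma w_{t+1}$ are nonnegative and have average $(1-\gamma)H$.

For each $l\ge1$, the value $M$ occurs in the $l$-th previous epoch, at a lag below $(l+1)n$. Using $1-\gamma^n\le n(1-\gamma)$,

$$(1-\gamma)Y_t\le\theta-\frac Mb\,\frac{(1-\gamma)\gamma^{2n}}{1-\gamma^n}\le\theta-\frac MN\beta_2^n.$$

Thus $F(\theta)\le H\,(\theta-M\beta_2^n/N)$. Moreover, $H\ge((|\theta|+\max_iZ_i)^2+\epsilon)^{-1/2}$. So for each $r>0$, $F$ is negative and bounded away from zero on $\theta\le M\beta_2^n/N-r$. Apply Lemma 3.2(b) to $V=-\theta$ and let $r\to0$. ∎

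Under the law (2), exactly one sample is nonzero with probability greater than $\delta$. By Lemma D.1 and symmetry,

$$\operatorname{Err}_\delta\ge\tfrac12\,\sigma N^{-q}\delta^{-1/p}\beta_2^n.\tag{15}$$

### D.2 A Rare Signal Is Trimmed

We use a two-point law of the kind found in [7, 13, 23]. Let $a$ and $C$ be the constants of Theorem 3.3 for $\zeta=1/2$. Put

$$\lambda=\min\{a/2,\ 1/(2C)\},\qquad\Lambda_0=4\log(1/\lambda),\qquad c_0=\lambda^4/4.$$

If $\Lambda<\Lambda_0$, then (1) gives $W^{-q}\le\sqrt{\Lambda_0}\,4^{\Lambda_0}N^{-q}\beta_2^n$, and (15) already proves the lower bound.

Suppose $\Lambda\ge\Lambda_0$. Let $Z$ equal $M=\frac\sigma2(W/\lambda)^{1/p}$ with probability $\lambda/W$, and $0$ otherwise. Then (M) holds and $\mathbb EZ=\lambda M/W$. With probability at least $1/2$, at most $2\lambda\Lambda$ samples are nonzero.

On this event, apply Theorem 3.3 with $y_i=\theta$, $o_i=-Z_i$ and $\tau=\lambda^2M$. Its four conditions follow from

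$$b\epsilon\le\frac{\lambda^4\sigma^2}4\le\frac{\tau^2}W,\qquad2\lambda\le a,\qquad2\lambda\log\lambda^{-2}\le7,\qquad\lambda^{-2}\le e^{\Lambda/2}\le\beta_2^{-n/2}.$$

Lemma 3.2(b) gives $\limsup_t|\theta_t|\le C\lambda^2M/W\le\mathbb EZ/2$. Therefore

$$\operatorname{Err}_\delta\ge\frac{\mathbb EZ}2\ge\frac{\sqrt\lambda}4\,\sigma W^{-q}.$$

Together with (15), this proves the lower bound. ∎

### D.3 Verification of Example 3.6

Apply Theorem 3.3 with $\zeta=1/2$, and call its threshold constant $C_3$.

For the first row, put all nonzero data in $o$ and take $\tau=sW/(4C_3)$. Then $\bar y=\theta$ and $\Delta=s/4$. Condition (i) holds for small $\epsilon$. Conditions (ii)–(iv) follow from

$$2sW\le a,\qquad sW\log_+\frac{4C_3}{sW}\le1,\qquad\log\frac{4C_3M}s\le\frac\Lambda2,$$

which hold when $c$ is small.

For the second row, put only the corrupted value in $o$ and take $\tau=\sqrt{2sW}\ge1$. Then $\bar y=\theta-s$, $\operatorname{var}(y)\le s$, and $\Delta=C_3\sqrt{2s/W}\le s/4$ when $C$ is large. Conditions (ii)–(iv) follow from $\Lambda\ge\max\{1/a,\ 2\log M\}$.

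Lemma 3.2(b) now gives the first two rows. The third follows from Lemma D.1, because $\beta_2^n\ge1/4$ when $W\ge N$. ∎
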